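# Tight Bounds for Distributed Submodular Maximization with Adversarial Machine Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the selection of $k$ elements to maximize a monotone submodular function when the data is split at random over $m$ machines, each of which sends at most $s\ge k$ of its elements to a center. An adversary inspects all data and messages, and then makes up to $t\le m/2$ machines fail. We prove that the best approximation factor with respect to the surviving data is $\Theta(\min\{\sqrt k,\sqrt{x/\ln x}\})$, where $x=e+\frac ks\ln(1+\frac tk)$. Hence messages of size $\Theta(k\log(2+t/k))$ are necessary and sufficient for a factor that stays bounded as $k$ grows. The upper bound is attained with probability $9/10$ in expected polynomial time. It also allows corrupted messages and the adaptive removal of $\tau\le k/2$ elements from the output, provided that $t+\tau\le m/2$. The lower bound holds for coverage functions and unlimited local computation.**

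## I. Introduction

A standard way to maximize a submodular function over a large data set is to partition the data at random, have each machine report a few elements, and optimize over the reports. Reporting a greedy solution already gives a constant factor [2], [3].

Bogunovic, Mitrović, Scarlett and Cevher [1] showed that this scheme can be made robust to removals. Their guarantee, as they note, requires the removed set to be independent of the partition. This excludes the most familiar fault of a distributed system, the loss of a machine. Such a loss removes an entire part of the partition, and whether it occurs may depend on what the machine holds. By selecting the survivors, an adversary can undo some of the randomness on which the scheme relies.

We determine the cost of such failures up to absolute constants. For messages of size $s\ge k$ and $t\le m/2$ failures, define

$$x=e+\frac ks\ln\Big(1+\frac tk\Big),\qquad \rho^*=\min\Big\{\sqrt k,\ \sqrt{x/\ln x}\Big\}. \tag{1}$$

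Theorems 3.7 and 4.1 show that the optimal approximation factor in the model below is $\Theta(\rho^*)$. Within this range of $s$ and $t$, we obtain the following.

- With the usual messages of size $k$, a constant factor survives $O(k)$ failures. For $k^2\le t\le 2^k$, the optimal factor is $\Theta(\sqrt{\log t/\log\log t})$.
- A factor that stays bounded as $k$ grows is achievable exactly when $s=\Omega(k\log(2+t/k))$.
- Greedy messages are far from optimal. At $t=k^2$ they lose a factor $\Omega(\sqrt k)$ (Proposition 4.2), whereas our algorithm loses $O(\sqrt{\log k/\log\log k})$ with messages of the same size.

### A. Problem Statement

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$ and $|V|=n$. We write $A+v=A\cup\{v\}$, $f(v|A)=f(A+v)-f(A)$, and

$$\mathrm{opt}(A)=\max\{f(S):S\subseteq A,\ |S|\le k\}.$$

The parameters $k,s,t,m$ are known to all parties. The computation proceeds as follows.

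1. Each element goes to an independent, uniformly random machine. This gives a partition $V_1,\dots,V_m$.
2. Machine $i$ may evaluate $f$ on subsets of $V_i$. It sends a set $S_i\subseteq V_i$ with $|S_i|\le s$.
3. The adversary sees everything, including all random choices, and picks a set $F$ of at most $t$ machines. Their messages are lost (*crashed*) or replaced by arbitrary subsets of $V$.
4. The center receives $D\supseteq\bigcup_{i\notin F}S_i$. It may evaluate $f$ on subsets of $D$, and outputs $T\subseteq D$ with $|T|\le k$.
5. The adversary sees $T$ and removes a set $E$ of at most $\tau$ elements.

The *surviving data* is $V'=(\bigcup_{i\notin F}V_i)\setminus E$. No guarantee relative to $\mathrm{opt}(V)$ is possible, since the only valuable element may be on a failed machine. An algorithm has *factor* $\alpha$ if, on every instance, with probability at least $9/10$,

$$f(T\setminus E)\ge\mathrm{opt}(V')/\alpha\quad\text{for all choices of the adversary simultaneously.}$$

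### B. Related Work

The closest works are [1] and the analyses of random partitions in [2], [3]. These use the probability that a member of a fixed optimal set is reported. In our problem, the optimal set depends on the partition and on the reports. For worst-case partitions, greedy messages have factor $\Theta(\min\{\sqrt k,m\})$ [2], and small core-sets cannot give a constant factor even for coverage [4]. Our lower bound adapts from [4] the idea of hiding a valuable set among locally indistinguishable ones.

Robustness to element removals is studied centrally in [5], [6], and with distributed data in [7], [8]. The size bounds in [7], [8] grow at least linearly with the number of removed elements, whereas $t$ failures remove about $tn/m$ elements. Corrupted entries in clustering core-sets are treated in [9].

Several of our ingredients have precedents. Filtering against the solution of a sample goes back to [10], and our geometrically shrinking budgets resemble the buckets of [6]. The notion of density comes from the theory of polymatroid bases [11]. Lemma 3.4 uses fragments in the sense of Park and Pham [12], and bounds them by a known inequality for cross-intersecting families [13]. Protocols that broadcast a common sample or partial solution [10], [14] lie outside our model.

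## II. D-VOTE Algorithm

Each machine runs many small trials, and discards an element only if most trials agree. All trials use the following subroutine. The *density* of a set is

$$\mathrm{dens}(G)=\min_{\emptyset\ne X\subseteq G}\frac{f(X)}{|X|},\qquad \mathrm{dens}(\emptyset)=\infty.$$

**Algorithm 1** Density greedy, $\mathrm{DG}_b(A)$

1. Set $G\leftarrow\emptyset$.
2. Repeat $\min\{b,|A|\}$ times: add to $G$ an element $v\in A\setminus G$ maximizing $\mathrm{dens}(G+v)$, with ties broken by a fixed order of $V$.
3. Return $G$.

We say that $A$ *$b$-accepts* $v$ if $v\in\mathrm{DG}_b(A+v)$. A *sample of rate $p$* contains each element of $V$ independently with probability $p$.

**Parameters.** Let $\varepsilon>0$ be a small absolute constant and $C_0$ a large one. Put

$$\rho=\big\lceil C_0\sqrt{x/\ln x}\big\rceil,\quad d=\lfloor\varepsilon k/\rho\rfloor,\quad N=\lceil\rho s/k\rceil,$$
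$$g=\lceil\rho\ln\rho\rceil,\quad r=400g,\quad \eta=\frac1{8mN}.$$

For $1\le j\le J=\lfloor\log_2(\varepsilon k)\rfloor$, put

$$d_j=\lfloor\varepsilon k/2^j\rfloor,\quad n_j=400j,\quad \eta_j=\frac1{8mj^2n_j}.$$

**Trials and guards.** A *trial* uses $r$ *screening samples* of rate $\eta/r$ and one *main sample* $R$ of rate $\eta$.

- Its *pool* $\Pi$ is the set of $v\in V$ that are $d$-accepted by at least $g$ screening samples. A machine only needs to decide this for its own elements.
- Its *bucket* is $\mathrm{DG}_d(R\cap\Pi)$.
- It *votes for* $v$ if $v\in\Pi$ and $R\cap\Pi$ $d$-accepts $v$.

We use $N$ trials, together with $n_j$ *guard samples* of rate $\eta_j$ at each level $j$. All these rates sum to at most $1/(2m)$.

**Drawing the samples locally.** Let $\pi$ be the law of a random set of sample indices, in which each index appears independently with its rate. Given a set $A$, each $v\in A$ independently picks a nonempty index set $I$ with probability $2m\pi(I)$, and otherwise picks the empty set. It joins the samples indexed by its pick. This is well defined because $1-\pi(\emptyset)\le1/(2m)$. If $A$ is a sample of rate $1/(2m)$, the resulting sets are *independent* samples of the required rates.

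**Algorithm 2** FILTER$(A,A')$

1. Draw the samples of all trials and guards from $A$.
2. Return the union of the $N$ buckets, the elements of $A'$ with at least $N/2$ votes, and the elements of $A'$ that are $d_j$-accepted by a level-$j$ guard sample for some $j$.

**Algorithm 3** D-VOTE

*First stage, on machine $i$:*

1. Set $B_i\leftarrow\mathrm{DG}_{\lceil3k/4\rceil}(V_i)$. If $d<2\rho$, send $S_i=B_i$ and stop.
2. Split $V_i$ into $A,A'$ by fair coins, and set $S\leftarrow\mathrm{FILTER}(A,A')\cup\mathrm{FILTER}(A',A)$.
3. If $|S|>s/8$, return to step 2 with fresh randomness. Otherwise send $S_i=B_i\cup S$.

*Second stage, at the center:* output $T=\mathrm{DG}_k(D)$.

*Remark 2.1:* The discrete Newton method computes $\mathrm{dens}(G)$ with $O(|G|)$ unconstrained minimizations of submodular functions $f(X)-\lambda|X|$, each of which takes polynomial time [15]. The algorithm never has to find a worst-case removal.

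## III. Theoretical Guarantees

We compare discarded elements with a *ghost*, an independent collection of samples that exists only in the analysis. For almost every discarded element, the ghost and fewer than $\rho$ reported elements suffice to justify the discard. A single trial errs in this respect with probability $\rho^{-\Omega(\rho)}$, and there are about $\rho s/k$ trials. This leads to the condition $\rho^2\ln\rho\gtrsim x$. The guards control the value of the rare exceptions.

Throughout, $O(\cdot)$ hides only absolute constants.

### A. Preliminaries

**Two standard bounds.** Subadditivity gives

$$f(X)\le\lceil|X|/k\rceil\,\mathrm{opt}(A)\quad\text{for }X\subseteq A. \tag{2}$$

If a random set $U'\subseteq U$ contains each element of $U$ with probability at least $1/2$, then convexity of the Lovász extension gives (see [2])

$$\mathbb E f(U')\ge f(U)/2. \tag{3}$$

**Consistency.** Density greedy has three properties in common with ordinary greedy.

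**(P1)** For every possible output $G$ of $\mathrm{DG}_b$, there is a set $Q$ such that $\mathrm{DG}_b(A)=G$ if and only if $G\subseteq A$ and $A\cap Q=\emptyset$.

If $|G|<b$, take $Q=V\setminus G$. Otherwise, all runs with output $G$ pick its elements in the same order. Let $Q$ consist of the elements outside $G$ that would beat one of these picks.

**(P2)** Call a nonempty set $G$ a *witness* for $v$ if it does not $|G|$-accept $v$. If $A$ does not $b$-accept $v$, then $G=\mathrm{DG}_b(A)$ is a $b$-element witness for $v$.

Indeed, the run on $A+v$ never picks $v$, so it coincides with the runs on $A$ and on $G+v$.

**(P3)** If the elements of $R$ are included independently, then

$$\sum_v\Pr(v\in R)\Pr(R\ b\text{-accepts }v)=\mathbb E|\mathrm{DG}_b(R)|\le b.$$

This is a form of the sampling lemma [16]. It holds because acceptance of $v$ does not depend on whether $v\in R$.

**Cross-intersecting families.** Let $\mu_p$ be the $p$-biased product measure on the subsets of a finite set. The next bound is known [13, Lemmas 2.2 and 2.11], and we include a short proof.

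*Lemma 3.1:* Let $0<p\le1/2$, $\bar p=1-p$ and $\beta=(p/\bar p)^2$, and let $u\ge0$ be an integer. If $|A\cap B|\ge u$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $\mu_p(\mathcal A)\mu_p(\mathcal B)\le\beta^u$.

*Proof:* We induct on the size of the ground set. The claim is immediate if $u=0$ or the ground set is empty. We may assume that both families are closed upwards.

Let $a_1\ge a_0$ be the measures of the sections of $\mathcal A$ with and without the last element, and define $b_1\ge b_0$ likewise. By induction, $a_1b_1\le\beta^{u-1}$ and $a_0b_1,a_1b_0\le\beta^u$. Put $z=a_1b_1/\beta^u$. If $z\le1$, we are done. Otherwise $a_0b_0\le\beta^u/z$, so

$$\mu_p(\mathcal A)\mu_p(\mathcal B)\le\beta^u\big(\bar p^2/z+2p\bar p+p^2z\big).$$

The bracket is convex in $z$, and equals $1$ at both $z=1$ and $z=1/\beta$. ∎

### B. Auxiliary lemmas

Call $C$ *$\theta$-redundant* if $f(C)\le f(C\setminus X)+\theta|X|$ for all $X\subseteq C$. We say that $Y$ *$\theta$-covers* $v$ if some $\theta$-redundant set $C$ satisfies $v\in C\subseteq Y+v$.

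*Lemma 3.2:*

(i) Let $G$ be a witness for $v$, listed in the order of its picks, and let $\theta\ge\mathrm{dens}(G)$. The longest prefix $P$ of $G$ with $\mathrm{dens}(P)>\theta$ $\theta$-covers $v$. In particular, $G$ $\theta$-covers $v$, and $f(v|G)\le\theta$.

(ii) If $Y$ $\theta$-covers every element of $U$, then $f(U)\le f(Y\setminus E)+\theta(|U|+|E|)$ for every set $E$.

(iii) Let $G=\mathrm{DG}_b(A)$ with $1\le b\le k$. Then $\mathrm{opt}(A\setminus G)\le2k\,\mathrm{dens}(G)$. If also $b\ge3k/4$ and $|E|\le k/2$, then $\mathrm{opt}(A\setminus E)\le9f(G\setminus E)$.

*Proof:* (i) The pick following $P$ lowers the density to at most $\theta$, and it was preferred to $v$. Hence $\mathrm{dens}(P+v)\le\theta$. Take an inclusion-minimal nonempty $C\subseteq P+v$ with $f(C)\le\theta|C|$. It contains $v$, since $\mathrm{dens}(P)>\theta$. Every proper subset $C'$ has $f(C')\ge\theta|C'|$, so $C$ is $\theta$-redundant. Finally, $f(v|G)\le f(v|C\setminus\{v\})\le\theta$.

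(ii) We first show that a union of $\theta$-redundant sets $C_1,C_2$ is $\theta$-redundant. Given $X\subseteq C_1\cup C_2$, start from $(C_1\cup C_2)\setminus X$. This set contains $C_1\setminus X$, so adding $X\cap C_1$ gains at most $\theta|X\cap C_1|$. The resulting set contains $C_2\setminus(X\setminus C_1)$, so adding $X\setminus C_1$ gains at most $\theta|X\setminus C_1|$.

It follows that some $\theta$-redundant set $C$ satisfies $U\subseteq C\subseteq Y\cup U$. Removing $U\cup E$ from $C$ proves the claim.

(iii) By (P2), $G$ is a witness for every element of $A\setminus G$. Apply (i) and (ii) with $Y=E=G$ to get the first bound. The second is trivial if $G=A$. Otherwise $|G\setminus E|\ge k/4$, so $2k\,\mathrm{dens}(G)\le8f(G\setminus E)$. Now use $\mathrm{opt}(A\setminus E)\le f(G\setminus E)+\mathrm{opt}(A\setminus G)$. ∎

In the rest of this subsection we assume $d\ge2\rho$, so that FILTER is used.

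*Lemma 3.3:* For $\varepsilon$ small enough and every value of $V_i$, step 2 of Algorithm 3 gives $|S|\le s/8$ with probability at least $1/2$. The message always has size at most $s$.

*Proof:* Fix $V_i$ and one call of FILTER. Including the fair split, each element of $V_i$ independently picks a nonempty index set $I$ with probability $m\pi(I)$. By (P3), the expected number of elements accepted by guards is at most

$$\sum_j\frac{n_jd_j}{m\eta_j}\le8\varepsilon k\sum_{j\ge1}\frac{j^2n_j^2}{2^j}.$$

Next fix a trial and condition on its screening samples. This fixes $\Pi$ and leaves the elements independent. An element of $V_i$ in none of these samples lies in $R$ with conditional probability at least $m\eta(1-\eta/r)^r\ge m\eta/2$. All elements of $A'$ are of this kind. By (P3), the trial casts at most $2d/(m\eta)=16Nd$ votes on $A'$ in expectation.

Thus, in expectation, at most $32Nd$ elements of $A'$ receive $N/2$ or more votes. The buckets add at most $Nd$ elements, and $Nd\le2\varepsilon s$. For small $\varepsilon$ we get $\mathbb E|S|\le s/16$, and Markov's inequality applies. Lastly, $d\ge2\rho$ forces $k\ge8$, so $|B_i|\le7k/8$. ∎

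The next lemma is the main step. It shows that a bucket can be replaced by one that lies almost entirely in an independent sample.

*Lemma 3.4:* Let $\Pi_0,\dots,\Pi_M$ be i.i.d. random subsets of $V$. Let $R$ and $Z$ be samples of rates $\eta$ and $K\eta$, where $2\le K\le1/\eta$, with all these sets independent. Put

$$G=\mathrm{DG}_d(R\cap\Pi_0),\qquad W=Z\cap(\Pi_1\cup\dots\cup\Pi_M).$$

Fix any family $\mathcal F\subseteq2^V$. Call a pair $(G,Y)$ *stuck* if $G\in\mathcal F$, but no $G'\in\mathcal F$ satisfies both $G'\subseteq G\cup Y$ and $|G'\setminus Y|<\rho$. Then

$$\Pr\big((G,W)\text{ is stuck}\big)\le\frac1M+(K-1)^{-\rho}.$$

*Proof:* Generate $R$ by drawing a sample $\tilde Z$ of rate $K\eta$ and keeping each of its elements with probability $1/K$. Fix $\tilde Z$ and all the sets $\Pi_l$. For $0\le l\le M$ and $X\subseteq\tilde Z$, define

$$G_l(X)=\mathrm{DG}_d(X\cap\Pi_l),\qquad Y_l=\tilde Z\cap\bigcup_{l'\ne l}\Pi_{l'}.$$

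Let $\mathcal A_l$ be the family of $X\subseteq\tilde Z$ for which $(G_l(X),Y_l\setminus G_l(X))$ is stuck.

Suppose that $X\in\mathcal A_l$ and $X'\in\mathcal A_{l'}$ with $l\ne l'$. The set $G'=G_{l'}(X')$ belongs to $\mathcal F$ and lies in $Y_l$. Its part outside $Y_l\setminus G_l(X)$ is $G'\cap G_l(X)$. Since $X\in\mathcal A_l$, this part has at least $\rho$ elements, and so $|X\cap X'|\ge\rho$.

By Lemma 3.1, at most one index $l$ has $\mu_{1/K}(\mathcal A_l)>(K-1)^{-\rho}$. The sets $\Pi_l$ are exchangeable, so

$$\Pr\big((G,Y_0\setminus G)\text{ is stuck}\big)\le\frac1{M+1}+(K-1)^{-\rho}. \tag{4}$$

It remains to replace $\tilde Z\setminus G$ by an independent sample. Condition now on $G$ and the sets $\Pi_l$ only. By (P1), this says that $G\subseteq R$ and that $R$ avoids a certain fixed set. The elements outside $G$ therefore remain independent, and each lies in $\tilde Z$ with probability at most $K\eta$.

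We can thus couple so that $\tilde Z\setminus G\subseteq Z$, where $Z$ is a sample of rate $K\eta$ independent of $(G,\Pi_0,\dots,\Pi_M)$. Then $Y_0\setminus G\subseteq W$. Shrinking the second set of a stuck pair leaves it stuck, so (4) proves the lemma. ∎

**The ghost.** Independently of the algorithm, draw $Z$ and $W$ as in Lemma 3.4, with $K=1+\sqrt\rho$, $M=2^g$, and each $\Pi_l$ distributed as the pool of a trial. Draw further independent samples $Z_0,Z_1,\dots,Z_J$ of rates $\eta/r,\eta_1,\dots,\eta_J$. Put $\Gamma_0=\mathrm{DG}_d(Z_0)$ and $\Gamma_j=\mathrm{DG}_{d_j}(Z_j)$ for $j\ge1$. Since $K\le2N$, the rates of $Z,Z_0,\dots,Z_J$ sum to at most $1/m$.

Although $M$ is large, $W$ is small. Let $q(v)$ be the probability that a sample of rate $\eta/r$ $d$-accepts $v$. By (P3), $\sum_vq(v)\le dr/\eta$. Moreover,

$$\Pr(v\in\Pi_1)\le\binom rg q(v)^g\le(400e\,q(v))^g.$$

Hence $v$ lies in one of the $M$ pools with probability at most $\min\{1,(800e\,q(v))^g\}\le800e\,q(v)$. This gives

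$$\mathbb E|W|\le800e\,Kdr=O(k\sqrt\rho\ln\rho)=O(\rho k). \tag{5}$$

We use four definitions, of which only the last depends on the run of the algorithm.

- An element $v$ is *light* if $q(v)\le1/200$.
- A set $G$ is *sound for* $v$ if, with probability at least $199/200$ over $W$, some $d$-element witness $G'\subseteq G\cup W$ for $v$ has $|G'\setminus W|<\rho$.
- The *level* $j(v)$ is the least $j\in\{1,\dots,J\}$ such that $Z_j$ $d_j$-accepts $v$ with probability at most $1/200$. If there is none, $j(v)=J+1$.
- An element $v$ is *bad* if it is not light, its machine does not send it, and no bucket sent by its machine is sound for it. This refers to the message before any failure.

*Lemma 3.5:* For $C_0$ large enough, every $v\in V$ satisfies

$$2^{j(v)}\Pr(v\text{ is bad})\le\frac8{1+t/k}.$$

*Proof:* Assume that $v$ is not light, and consider the call of FILTER in which $v\in A'$.

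We first pass to independent samples of $V$. By Lemma 3.3, the repetition in step 3 at most doubles the probability of any event. In a single execution of step 2, condition on the machine and the half containing $v$. The samples are then distributed as independent samples conditioned on not containing $v$, an event of probability $\pi(\emptyset)\ge1/2$. It therefore suffices to work with independent samples and multiply by $4$.

Say that a trial *errs* if it does not vote for $v$ and its bucket is not sound for $v$. By (P2), this requires either that $v\notin\Pi$, or that the bucket is a $d$-element witness that is not sound.

The expected number of screening samples accepting $v$ is at least $2g$, so the Chernoff bound gives $\Pr(v\notin\Pi)\le e^{-g/4}$. For the other event, apply Lemma 3.4 to the family of $d$-element witnesses for $v$, followed by Markov's inequality. A trial thus errs with probability at most

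$$e^{-g/4}+200\big(2^{-g}+\rho^{-\rho/2}\big)\le2\rho^{-\rho/4}.$$

If $v$ is bad, more than $N/2$ of the independent trials err. This has probability at most

$$2^N\big(2\rho^{-\rho/4}\big)^{N/2}\le\rho^{-\rho N/10}\le(1+t/k)^{-2}.$$

For the last step, $\rho^2\ge x/\ln x\ge\sqrt x$ gives $\rho^2\ln\rho\ge C_0^2x/4\ge20x$, and $N\ge\rho s/k$.

If $v$ is bad and $j(v)\ge2$, then also no guard sample of level $j(v)-1$ accepts it. This has probability at most $e^{-2(j(v)-1)}$, a bound that is trivial for $j(v)=1$. The geometric mean of the two bounds yields

$$\Pr(v\text{ is bad})\le4(1+t/k)^{-1}e^{-(j(v)-1)},$$

which implies the claim. ∎

The last lemma reduces the number of elements that matter to $O(k+t)$.

*Lemma 3.6:* Let $t\le m/2$ and $\tau\le k/2$. There is a fixed set $H\subseteq V$ with $|H|\le41(k+t)$ such that, with probability at least $0.99$, every choice of $F$ and $E$ satisfies $\mathrm{opt}(V')\le41\,\mathrm{opt}(H\cap V')$.

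*Proof:* Let $h=k(\lceil10t/k\rceil+40)$. If $n\le h$, take $H=V$. Otherwise let $H$ be the union of $h/k$ layers, each obtained by applying $\mathrm{DG}_k$ to the elements of $V$ outside the earlier layers.

For $t\ge1$, the probability that some $t$ machines hold at least $0.9h$ elements of $H$ is at most

$$\Big(\frac{em}t\Big)^t(10e)^{0.1h}\Big(\frac tm\Big)^{0.9h}\le e^{0.1h}(10e)^{0.1h}2^{-0.8h}\le e^{-0.12h}<0.01.$$

For $t=0$ this probability is zero. Outside this event, at most $0.9h+k/2\le0.95h$ elements of $H$ are lost. Some layer $G$ therefore has $|G\cap V'|\ge k/20$. By Lemma 3.2(iii),

$$\mathrm{opt}(V\setminus H)\le2k\,\mathrm{dens}(G)\le40f(G\cap V')\le40\,\mathrm{opt}(H\cap V').$$

Subadditivity completes the proof. ∎

### C. Statement of main result

*Theorem 3.7:* Let $s\ge k$, $\tau\le k/2$ and $t+\tau\le m/2$. For every normalized monotone submodular function, D-VOTE sends at most $s$ elements per machine, runs in expected polynomial time, and has factor $O(\rho^*)$.

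*Proof:* The message size and running time follow from Lemma 3.3 and Remark 2.1. Put $\Delta=\mathrm{opt}(D\setminus E)$. Lemma 3.2(iii) gives

$$f(T\setminus E)\ge\Delta/9,\qquad \mathrm{opt}(V_i\setminus E)\le9\Delta\quad\text{for }i\notin F. \tag{6}$$

It remains to show that $\mathrm{opt}(V')=O(\rho^*\Delta)$. The part of a solution that lies in $D\setminus E$ has value at most $\Delta$, so we need only bound the part outside $D$.

**Case 1: $d<2\rho$.** Here $\sqrt k=O(\rho^*)$. Let $U\subseteq V'\setminus D$ with $|U|\le k$, and put $\theta=4\Delta/\sqrt k$.

If $v\in U$ lies on machine $i$, then $B_i$ is a witness for $v$. Since $|B_i\setminus E|\ge k/4$, we have $\mathrm{dens}(B_i)\le4\Delta/k\le\theta$. By Lemma 3.2(i), $v$ is $\theta$-covered by a prefix $P_v$ of $B_i$ with density above $\theta$. As $f(P_v\setminus E)\le\Delta$, it follows that $|P_v\setminus E|\le\sqrt k$. Lemma 3.2(ii) with $Y=\bigcup_vP_v$, together with (2), gives

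$$f(U)\le\lceil\sqrt k\rceil\Delta+2k\theta=O(\sqrt k\,\Delta).$$

**Case 2: $d\ge2\rho$.** Here $\rho\le\sqrt k$, so $\rho=O(\rho^*)$. Let $\Lambda$ be the least number with $\Pr(\mathrm{opt}(V_1)\le\Lambda)\ge1/100$. Consider the following three events.

- (a) The conclusion of Lemma 3.6 holds.
- (b) Fewer than $m/2$ machines have $\mathrm{opt}(V_i)<\Lambda$.
- (c) The sum of $2^{j(v)}$ over the bad elements $v\in H$ is at most $6560k$.

Event (a) fails with probability at most $0.01$. By Markov's inequality, (b) fails with probability at most $0.02$. By Lemma 3.5 the sum in (c) has expectation at most $328k$, so (c) fails with probability at most $0.05$.

Fix a run in which all three events hold, and fix any choices of the adversary. At least $m/2$ machines neither fail nor hold an element of $E$. By (b), one of them has $\mathrm{opt}(V_i)\ge\Lambda$, and (6) gives

$$\Lambda\le9\Delta. \tag{7}$$

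By (a), it suffices to prove $f(U)=O(\rho\Delta)$ for every $U\subseteq(H\cap V')\setminus D$ with $|U|\le k$. Fix such a set. From now on, only the ghost is random.

Let $\mathcal E$ be the event that $\mathrm{opt}(Z\cup Z_0\cup\dots\cup Z_J)\le\Lambda$. This union is a sample of rate at most $1/m$, so $\Pr(\mathcal E)\ge1/100$. Define two random subsets of $U$.

- $U_1$ consists of the elements $v$ that are not bad and have a $d$-element witness $G_v\subseteq D\cup W\cup\Gamma_0$ with fewer than $\rho$ elements outside $W\cup\Gamma_0$.
- $U_2$ consists of the bad elements $v$ for which $j(v)=J+1$ or $\Gamma_{j(v)}$ is a $d_{j(v)}$-element witness.

Each $v\in U$ lies in $U_1\cup U_2$ with probability at least $199/200$. For a light element, use the witness $\Gamma_0$. For an element that is neither light nor bad, use a sound bucket of its machine, which lies in $D$. For a bad element, use the definition of $j(v)$. Given $\mathcal E$, the probability is still at least $1/2$, so (3) yields

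$$f(U)\le2\,\mathbb E[f(U_1)+f(U_2)\mid\mathcal E]. \tag{8}$$

*The value of $U_1$.* On $\mathcal E$, each $G_v$ has at least $d-\rho\ge d/2$ elements in $W\cup\Gamma_0$, and together these have value at most $\Lambda$. Hence $\mathrm{dens}(G_v)\le\theta:=2\Lambda/d$. By Lemma 3.2(i), the set $Y=\bigcup_{v\in U_1}G_v$ $\theta$-covers all of $U_1$.

Outside $W\cup\Gamma_0$, the set $Y\setminus E$ has at most $\rho k$ elements, all in $D\setminus E$. Lemma 3.2(ii) and (2) give

$$f(U_1)\le\big(2+|W|/k\big)\Lambda+\rho\Delta+2k\theta.$$

We have $d\ge\varepsilon k/(2\rho)$ and $\mathbb E[|W|\mid\mathcal E]\le100\,\mathbb E|W|$. By (5) and (7), $\mathbb E[f(U_1)\mid\mathcal E]=O(\rho\Delta)$.

*The value of $U_2$.* The set $\Gamma=\Gamma_1\cup\dots\cup\Gamma_J$ has at most $k$ elements, so $f(\Gamma)\le\Lambda$ on $\mathcal E$. Let $v\in U_2$ and $j=j(v)$. If $j\le J$, then Lemma 3.2(i) gives

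$$f(v|\Gamma)\le\mathrm{dens}(\Gamma_j)\le\Lambda/d_j=O(2^j\Delta/k).$$

If $j=J+1$, the same bound holds because $f(\{v\})\le9\Delta$ by (6), and $2^{J+1}>\varepsilon k$. By (c),

$$f(U_2)\le f(\Gamma)+\sum_{v\in U_2}f(v|\Gamma)=O(\Delta).$$

Substituting both estimates into (8) completes the proof. ∎

## IV. Lower Bounds

In this section $\tau=0$, and failed machines simply crash. The valuable elements are rare, and the adversary crashes every machine that reports one. Occasionally a machine cannot distinguish a valuable element from its other data, and it then survives without reporting it.

*Theorem 4.1:* Let $s\ge k$ and $t\le m/2$. Consider any algorithm in the model of Section I-A, even with unlimited computation and shared randomness. There is a weighted coverage function on $n=200sm$ elements for which, with probability at least $9/10$, crashing at most $t$ machines leaves $\mathrm{opt}(V')>0$ and

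$$\mathrm{opt}(D)\le\frac{1440}{\rho^*}\,\mathrm{opt}(V').$$

*Proof:* If $\rho^*<120$, take $f(S)=|S|$ and crash no machine. Otherwise put $\ell=\lfloor\rho^*/60\rfloor\ge2$ and $L=\lfloor k/\ell^2\rfloor$, so that $k/2\le L\ell^2\le k$. We have $x\ge2e$ and $\ell^2\ln\ell\le x/3600$. By (1),

$$\ln(1+t/k)\ge1300\,(s/k)\,\ell^2\ln\ell. \tag{9}$$

**The instance.** We choose $f$ at random. Each element independently is *special* with probability $\xi=t/(40n)$, and *ordinary* otherwise. It receives a label $(b,c)$, consisting of a *block* and a *class*. The label is uniform in $[L]\times[\ell^2]$ for special elements, and uniform in $[2L]\times[\ell^2]$ for ordinary ones. Blocks $b>L$ are *decoys*.

The universe consists of disjoint regions, each a uniformly weighted copy of $[\ell]^V$. For $b\le L$, there is a region $X_b$ of total weight $\ell-1$, and a region $Y_{b,c}$ of weight $1$ for each class $c$. For $b>L$, there is one region $X_b$ of weight $\ell$. The *slice* of $v$ in a region is $\{\omega:\omega_v=1\}$. Thus different elements have independent slices of relative weight $1/\ell$.

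An ordinary element with label $(b,c)$ covers its slice of $X_b$ and, if $b\le L$, its slice of $Y_{b,c}$. A special element with label $(b,c)$ covers exactly $Y_{b,c}$. Let $f$ be the covered weight, which is a sum over blocks.

The following three kinds of $y$-element sets all have value $\psi(y)=\ell\,(1-(1-1/\ell)^y)$:

- $y$ elements of one decoy block;
- $y$ ordinary elements with a common label $(b,c)$, where $b\le L$;
- $y-1$ such elements together with one special element of that label.

For the third kind, the value is $1+(\ell-1)(1-(1-1/\ell)^{y-1})=\psi(y)$.

**One machine.** Fix the partition and the algorithm's randomness. Call machine $i$ *normal* if $u=|V_i|$ lies in $[100s,300s]$. Say that it *hides* $(b,c)$ if it holds exactly one special element, that element has label $(b,c)$, and it is not sent.

Fix a normal machine and a label in $[L]\times[\ell^2]$. The first two conditions hold with probability

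$$\frac{u\xi(1-\xi)^{u-1}}{L\ell^2}\ge\frac t{160mk}.$$

Condition on them. Form a *modified input* by resetting to $c$ the class of every ordinary element of $V_i$ in block $b$.

Let $A$ be the set of elements of $V_i$ in block $b$ or in a decoy block. Condition on $A$ and on the labels in $V_i\setminus A$. The special element is uniform in $A$, and the other elements of $A$ fall independently and uniformly into these $L+1$ blocks. By symmetry of the blocks, the unlabeled partition of $A$ into blocks is independent of which element is special.

On the modified input, each of these blocks has value function $\psi$. The unlabeled partition therefore determines $f$ on all subsets of $V_i$, and hence determines the message. So the special element is sent with probability at most $s/|A|$.

Now $|A|-1$ is binomial with $u-1$ trials and success probability at least $1/2$, so $\mathbb E[1/|A|]\le2/u$. On the modified input, the special element is thus sent with probability at most $2s/u\le1/50$.

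Let $y$ be the number of ordinary elements of $V_i$ in block $b$. By Markov's inequality, $y\le u/L\le600\ell^2s/k$ with probability at least $1/2$. Hence, with probability at least $1/4$, this bound holds and the special element is not sent on the modified input.

This event does not depend on the original classes of those $y$ elements. Given the event, they all already equal $c$ with probability at least

$$\zeta=\exp\big(-1200(s/k)\ell^2\ln\ell\big).$$

In that case the true and modified inputs coincide. A normal machine therefore hides $(b,c)$ with probability at least $\zeta t/(640mk)$.

**All machines.** By Chebyshev's inequality, a machine fails to be normal with probability at most $1/50$. So at least $m/2$ machines are normal, except with probability $0.04$.

Given such a partition and the algorithm's randomness, the machines behave independently. By (9), a given label is hidden nowhere with probability at most

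$$\exp\Big(-\frac{\zeta t}{1280k}\Big)\le\frac1{100}.$$

Thus at least half of the $L\ell^2$ labels are hidden, except with probability $0.02$. There are at most $t$ special elements, except with probability $0.025$.

When these three events hold, crash every machine that sends a special element. All hiding machines survive, so $\mathrm{opt}(V')\ge L\ell^2/2\ge k/4$. The center receives only ordinary elements, so

$$\mathrm{opt}(D)\le2L\ell+k/\ell\le3k/\ell.$$

The ratio is at most $12/\ell\le1440/\rho^*$. This happens with probability above $9/10$, and averaging over the labels gives a fixed function with the same property. ∎

We finally show that the greedy messages of RAND-GREEDI [2] do not attain this bound.

*Proposition 4.2:* Let $t\le m/2$. If each machine sends its size-$k$ greedy solution, with ties broken by a fixed order, then the factor is $\Omega(\min\{\sqrt k,\sqrt{t/k}\})$, whatever the center does.

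*Proof:* It suffices to prove a bound of $\Omega(\ell)$ for integers $\ell\ge2$ with $\ell^2\le k$ and $t\ge Ck\ell^2$, where $C$ is a large constant. Define $L$ and the special elements as above, and take $n$ arbitrarily large. Give each ordinary element a uniform type $(b,c,l)\in[L]\times[\ell^2]\times\{0,\dots,\ell\}$.

The universe has points $w_{b,0}$ of weight $4$. For $l\ge1$, it has points $w_{b,l}$, $y_{b,c,l}$ and $z_{b,c,l}$ of weights $2$, $1/\ell$ and $1/\ell^3$.

- Type $(b,c,0)$ covers $w_{b,0}$ and all $z_{b,c',l}$ with $c'\ne c$.
- Type $(b,c,l)$ with $l\ge1$ covers $w_{b,l}$, $y_{b,c,l}$ and $z_{b,c,l}$.
- A special element with label $(b,c)$ covers $y_{b,c,1},\dots,y_{b,c,\ell}$.

With probability tending to one as $n$ grows, every machine holds all ordinary types. Greedy then begins by picking, for each $b$, the earliest element of a type $(b,c_b,0)$. The class $c_b$ of this earliest element is uniform. Next it picks the types $(b,c_b,l)$ for all $b$ and $l\ge1$. These picks take $L(\ell+1)\le k$ steps, after which a special element with label $(b,c_b)$ has zero gain.

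If this is the machine's only special element, it is never picked. Indeed, there are $L\ell^3\ge k$ points $y_{b,c,l}$, and each ordinary element covers at most one, so a positive gain is available at every step.

Each machine with $n/(2m)\le|V_i|\le3n/(2m)$ therefore hides a given label with probability $\Omega(t/(mk\ell^2))$. For $C$ large, the last part of the previous proof applies. With probability above $9/10$, the adversary can ensure that $\mathrm{opt}(V')\ge k/4$ and that $D$ contains only ordinary elements. Then $\mathrm{opt}(D)\le L(5+2\ell)+k/\ell\le6k/\ell$. ∎

*Remark 4.3:* The constants above are large, and we make no claim about practical performance. The optimal factor when more than half of the machines fail or lose an element remains open.
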